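# Noise-Induced Corner Capture in SPSA Source Seeking With a Contact Sensor

Claude

*Autonomous unpublished manuscript*

***Abstract*—A robot without position information can run simultaneous perturbation stochastic approximation (SPSA) in a convex environment by stopping each probe and each step at the wall. We ask where it ends up when its measurements carry Gaussian noise and it cycles through finitely many rotation matrices. Call a corner blocked if no probing direction is feasible there. In a convex polygon with a blocked corner, the robot converges in probability to the set of blocked corners for every Lipschitz signal, however small the step size and the noise. In a convex polygon without one, it converges practically to an interior source of any smooth strongly convex signal whose negative gradient points inward. This criterion fails in every dimension $n\ge3$. For each finite set of rotations we construct two congruent polytopes, each with one blocked corner. In the first, the robot converges to that corner almost surely and exponentially fast. In the second, it converges practically to the source, for the signals above, from every other initial point.**

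***Index Terms*—Lyapunov methods, mobile robots, source seeking, stochastic approximation, stochastic billiards.**

## I. Introduction

Constrained stochastic approximation normally relies on a projection, which a robot with no map cannot compute. Ramírez-Llanos and Martínez [1] proposed a substitute that needs only a contact sensor. A probe that meets the wall is shortened, the difference quotient uses the shortened length, and a step that meets the wall ends there. Their analysis is noise-free. They remark that suitable noise can be tolerated, and they set aside the case in which both probes have zero length, on the grounds that a feasible direction is eventually drawn.

At a sharp corner, however, every probing direction may be infeasible. A robot that starts elsewhere never lands on such a corner, so these points look harmless. This paper asks whether they can nevertheless attract the robot.

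They can. Near such a corner the probes are so short that the noise decides each step, and the robot travels to one end of its probing chord according to an almost fair coin. The long-run behavior is then governed by a random walk that does not depend on the signal.

### A. Literature Review

SPSA is due to Spall [2] and was applied to source seeking in [3]. A projected version is analyzed in [4]. It is classical that direct search can stall when its directions do not conform to the boundary [5]. Random directions of full support yield stationarity with exact function values [6]. The capture studied here is caused by noise, and it occurs at corners from which the noise-free iteration moves away (Remark 1).

The map exchanging the two ends of a chord of fixed direction generates the deterministic chess billiard. For two directions in the plane, blocked corners are fixed points of that system. Nogueira and Troubetzkoy [7] show that such points are semistable and occur in generic triangles.

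The closest probabilistic results concern stochastic billiards [8], [9]. Comets *et al.* [9] prove exponential ergodicity in bounded Lipschitz, almost everywhere $C^1$ domains when the reflection law has a positive density. They also obtain convergence to the tip of a cusp under a biased law, and they leave discrete laws untreated. In our construction the domain is a convex polytope, and the direction law is symmetric with identity covariance.

We use the Lyapunov method for walks with small drift [10] and a comparison of escape costs in the style of [11]. Transport produced by unbiased noise and spatial asymmetry is known in physics as a ratchet [12]. We are not aware of an earlier ratchet or capture result for this algorithm or its chord walk.

### B. Statement of Contributions

We consider convex environments without obstacles, Gaussian noise, and finitely many rotation matrices.

1. Theorem 1 gives practical convergence for smooth, strongly convex, inward-pointing signals whenever blocked corners do not retain the robot.
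2. Theorem 2 classifies convex polygons. Practical convergence for those signals holds exactly when no corner is blocked. Otherwise, from any unblocked start, a disk in the environment receives only $\Theta(\sqrt m)$ of the first $m$ iterates in expectation.
3. Theorem 3 shows that, for $n\ge3$ and every finite set of rotations, a blocked corner can attract almost surely at an exponential rate while a congruent one repels. The same two polytopes work for every ordering of the rotations.

## II. Preliminaries

### A. Notation

The environment $\mathcal E\subset\mathbb R^n$, $n\ge2$, is compact and convex with nonempty interior. The *depth* $d(p)$ is the distance from $p$ to $\mathbb R^n\setminus\mathcal E$. It is 1-Lipschitz, and it is concave on $\mathcal E$. We write $\mathbb B(q,r)$ for a closed ball and $|p|_S=\min\{1,\operatorname{dist}(p,S)\}$, with $|p|_\emptyset=1$.

Positive constants $c,C$ may change between occurrences. They do not depend on time or, unless stated, on the position or the step size. Probabilities of events after time $k$ are conditional on the history $\mathcal F_k$ up to that time.

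### B. Renewal Sequences

We use the following consequence of the renewal theorem [13, Ch. XIII]. If a delayed, possibly terminating, renewal process has $o(i)$ expected renewals up to time $i$, then the probability of a renewal at time $i$ tends to zero.

### C. Spherical Harmonics

Let $n\ge3$, and let $\mathbb S$ be the unit sphere of an $(n-1)$-dimensional space, with its uniform probability measure. The following facts are in [14]. On $\mathbb S$, an odd polynomial is a finite sum of spherical harmonics of odd degree. If $Y$ is a harmonic of degree $j$ and $w\in\mathbb S$, the average of $Y$ over $\{x\in\mathbb S:w\cdot x=t\}$ is $Z_j(t)Y(w)$. Here $Z_0=1$, $Z_1=t$, and

$$(j+n-3)Z_{j+1}=(2j+n-3)tZ_j-jZ_{j-1}.\tag{1}$$

For $j\ge1$, the function $Z_j(w\cdot x)$ has mean zero on $\mathbb S$.

## III. Problem Statement

At time $k$ the robot probes along $u_k=R_kv_k$, where $R_k\in\mathrm{SO}(n)$. Define

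$$\rho(p,u)=\max\{t\ge0:p+tu\in\mathcal E\}.$$

The probe lengths are $\delta_1=\min\{\bar\delta_1,\rho(p_k,u_k)\}$ and $\delta_2=\min\{\bar\delta_2,\rho(p_k,-u_k)\}$. With $\ell=\delta_1+\delta_2$, the iteration is

$$\hat t_k=-\alpha\,\frac{f(p_k+\delta_1u_k)-f(p_k-\delta_2u_k)+\xi_k}{\ell},\qquad p_{k+1}=p_k+t_ku_k,\tag{2}$$

where $t_k$ is $\hat t_k$ clipped to $[-\rho(p_k,-u_k),\rho(p_k,u_k)]$. If $\ell=0$, then $t_k=0$. This is the stop-at-contact algorithm [1, eq. (22)], with distances measured in multiples of $u_k$ and with measurement error $\xi_k$.

*Assumption 1 (Inputs):* The $v_k$ are uniform on $\{-1,1\}^n$, the $\xi_k$ are $N(0,\sigma^2)$ with $\sigma>0$, and all are independent. The signal $f$ is $L$-Lipschitz on $\mathcal E$, and $\alpha,\bar\delta_1,\bar\delta_2\in(0,1]$. The sequence $R_k$ is deterministic and periodic, with set of values $\mathcal R$.

Let $\mathcal U=\{Rv:R\in\mathcal R,\ v\in\{-1,1\}^n\}$. The directions $R_kv$ are *available* at time $k$, and $\langle\cdot\rangle_k$ denotes the average over them. For every $y\in\mathbb R^n$,

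$$\langle uu^\top\rangle_k=I_n,\qquad \max_v\,(R_kv)\cdot y=\|R_k^\top y\|_1\ge\|y\|.\tag{3}$$

The depth that can always be gained in one move is

$$\omega(p)=\min_{R\in\mathcal R}\max_{v,\;t\ge0}d(p+tRv).$$

This function is continuous. By (3), it is positive at a boundary point whose outer unit normals all lie at distance less than $1/\sqrt n$ from one unit vector. We call this the *normal test*.

*Assumption 2 (Environment):* There is a finite set $\mathcal V$ of extreme points, called *corners*, such that $\omega>0$ on $\mathcal E\setminus\mathcal V$. Near each $z\in\mathcal V$, the set $\mathcal E$ coincides with $z+\mathcal C_z$ for a closed convex cone $\mathcal C_z$.

Every convex polygon qualifies. Assumptions 1 and 2 are in force throughout, except that Section VI does not need periodicity. A corner is *blocked* if $\mathcal C_z\cap\mathcal U=\emptyset$, and $\mathcal D$ denotes the set of blocked corners.

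The next assumption is used only for the positive results.

*Assumption 3 (Inward signal):* The function $f$ is $C^2$ near $\mathcal E$, with $\mu I_n\le\nabla^2f\le\Gamma I_n$ and $\mu>0$. Its minimizer $p^*$ is interior to $\mathcal E$. For some $s_0>0$, the point $p-s_0\nabla f(p)$ is interior to $\mathcal E$ for all $p\in\mathcal E$.

If $f$ depends only on $\|p-p^*\|$, the last condition follows from the others with $s_0=1/\Gamma$.

*Definition 1 (Practical convergence):* Under Assumption 3, the algorithm *converges practically* from $p_0$ if, for all sufficiently small $\bar\delta=\max\{\bar\delta_1,\bar\delta_2\}$,

$$\lim_{\alpha\to0}\limsup_{k\to\infty}\mathbb P\big(\|p_k-p^*\|>2n^{3/2}\Gamma\bar\delta/\mu\big)=0.$$

*Definition 2 (Chord walk):* The *chord walk* in a convex set draws $u_k=R_kv_k$ and moves to either end of the chord through its position in direction $u_k$, each with probability $1/2$.

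## IV. Convergence When Corners Do Not Retain the Robot

We first estimate one step, and then the cost of steering the robot away from the wall.

*Lemma 1 (One step):*

(i) Let $u$ be available at time $k$. Then $\mathbb P(u_k=u,\ t_k\ge0)\ge c$. If $0<\tau\le\min\{\alpha,\rho(p_k,u)\}$, then

$$\mathbb P\big(u_k=u,\ t_k\in[\tau/2,\tau]\big)\ge c\,\tau\rho(p_k,u)/\alpha.\tag{4}$$

(ii) Let $z\in\mathcal D$ and $p_k\ne z$. Then $\log\|p_k-z\|$ changes by at most $C$ in one step. Put $m_0=\min\{\alpha,\bar\delta_1,\bar\delta_2\}$. If $\|p_k-z\|\le cm_0$, the step agrees with a step of the chord walk in $z+\mathcal C_z$, except with probability at most $C\|p_k-z\|$. The constants in (ii) are also independent of $\bar\delta_1,\bar\delta_2$.

*Proof:* (i) The case $\ell=0$ is trivial. Otherwise, let $\Delta f$ be the noise-free difference in (2). Given $u_k=u$, the density of $\hat t_k$ is

$$\frac{\ell}{\alpha\sigma\sqrt{2\pi}}\exp\Big(-\frac{(t\ell/\alpha+\Delta f)^2}{2\sigma^2}\Big).\tag{5}$$

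Both claims follow from $c\rho(p_k,u)\le\ell\le2$ and $|\Delta f|\le L\sqrt n\,\ell$.

(ii) For $u\in\mathcal U$, neither $u$ nor $-u$ lies in $\mathcal C_z$. Hence the component of $y\in\mathcal C_z$ orthogonal to $u$ has norm between $c\|y\|$ and $\|y\|$. This component is constant along a chord in direction $u$, which proves the first claim.

If $\|p_k-z\|\le cm_0$, the chord of $\mathcal E$ is therefore the chord of the cone, both probes reach its ends, and $\ell\le C\|p_k-z\|\le\alpha$. When $|\xi_k|>(L\sqrt n+1)\ell$, the robot stops at the end selected by the sign of $-\xi_k$. That sign is a fair coin, and the complementary event has probability at most $C\ell$. ■

*Lemma 2 (Steering):*

(i) Fix $\alpha$, $\kappa\in(0,1]$, and a ball contained in $\mathcal E$. There are $N$ and $\pi_0>0$ such that, whenever $|p_k|_{\mathcal D}\ge\kappa$, the robot visits the ball within $N$ steps with probability at least $\pi_0$.

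(ii) For each $\epsilon>0$ there is $\eta>0$ such that the following holds for all small $\alpha$. Whenever $|p_k|_{\mathcal D}\ge\alpha^2$, the robot reaches depth at least $\eta$ within $1/\alpha$ steps with probability at least $e^{-\epsilon/\alpha}$.

*Proof:* Start at $p$ with $|p|_{\mathcal D}\ge\kappa$, and let the ball be $\mathbb B(q^*,r^*)$.

*Step 1: Leaving an unblocked corner.* Let $z\in\mathcal V\setminus\mathcal D$ and $u^*\in\mathcal C_z\cap\mathcal U$. Since $z$ is extreme, some $\nu$ satisfies $\nu\cdot y\ge\|y\|$ on $\mathcal C_z$. On a small fixed cap $\{p\in\mathcal E:\nu\cdot(p-z)\le r_0\}$, we have $\rho(p,u^*)\ge c$.

A step with $u_k\cdot\nu<0$ and $t_k\ge0$ stays in the cap. A robot in the cap can thus wait at most one period for $u^*$, and then use (4) with $\tau=c\alpha$. In all cases we obtain $|p|_{\mathcal V}\ge c\alpha\kappa$ within $C$ steps, with probability at least $c$. This is the only use of periodicity in this section.

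*Step 2: Leaving the wall.* For $z\in\mathcal V$ and $s\in[0,1]$, concavity of $d$ gives $\omega(z+s(p-z))\ge s\omega(p)$. With Assumption 2 and compactness, this yields $\omega(p)\ge c|p|_{\mathcal V}$. Hence $\omega(p)\ge\omega_0:=c\alpha\kappa$ after Step 1.

If $d(p)<\omega_0/2$, some available $u$ and some $t^*\in[c\omega_0,C]$ satisfy $d(p+t^*u)\ge\omega_0$. Apply (4) with $\tau=\min\{\alpha,t^*\}$, and use concavity again. Whether or not this move is needed, the depth is then at least $d_0:=c\alpha^2\kappa$ with probability at least $c\omega_0^2$. We may assume $d_0\le r^*/2$.

*Step 3: Crossing a ball.* Suppose $\mathbb B(q,2r)\subset\mathcal E$ and $r/2<\|p-q\|\le r$. By (3), some available $u$ has $u\cdot(q-p)\ge r/2$. For $\tau=\min\{\alpha,r/(2n)\}$ and $t\in[\tau/2,\tau]$,

$$\|p+tu-q\|^2\le\|p-q\|^2-\tau r/4.$$

By (4), this step has probability at least $cr^2$. At most $C(1+r/\alpha)$ such steps lead from $\mathbb B(q,r)$ into $\mathbb B(q,r/2)$.

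*Step 4: A chain of balls.* From the point $p$ reached in Step 2, define

$$q(s)=p+s(q^*-p),\qquad r(s)=\tfrac12\big((1-s)d_0+sr^*\big),\qquad s\in[0,1].$$

Then $\mathbb B(q(s),2r(s))\subset\mathcal E$. Select balls from this family, starting at $s=0$, with radii $r_{j+1}=\min\{(1+r^*/(8\operatorname{diam}\mathcal E))r_j,\ r^*/2\}$. Their centers satisfy $\|q_{j+1}-q_j\|\le r_j/2$, so $\mathbb B(q_j,r_j/2)\subset\mathbb B(q_{j+1},r_{j+1})$. Repeating Step 3 proves (i).

For (ii), fix any ball, take $\kappa=\alpha^2$, and stop at the first $r_j\ge\eta$. The number of steps is at most $C\log(1/\alpha)+C\eta/\alpha$. The negative logarithm of the probability is at most

$$C\log^2(1/\alpha)+C\eta\log(C/\eta)/\alpha.$$

Choose $\eta$ small, and then $\alpha$ small. ■

*Theorem 1 (Practical convergence):* Let Assumption 3 hold. Suppose that, for all $\bar\delta_1,\bar\delta_2$, the iteration from $p_0$ satisfies

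$$\lim_{\alpha\to0}\limsup_{k\to\infty}\mathbb P\big(|p_k|_{\mathcal D}<\alpha^2\big)=0.\tag{6}$$

Then it converges practically from $p_0$. In particular, this holds for every $p_0$ if $\mathcal D=\emptyset$.

*Proof:* Put $\beta=n^{3/2}\Gamma\bar\delta$ and $d_1=\min_{p\in\mathcal E}d(p-s_0\nabla f(p))>0$. Take $\bar\delta$ so small that $s_0\beta\le d_1/4$. At interior points, (3) and the mean value theorem give

$$\big\|E[\hat t_ku_k\mid\mathcal F_k]+\alpha\nabla f(p_k)\big\|\le\alpha\beta.\tag{7}$$

Let $\mathcal G=\{p:d(p)\ge d_1/4,\ \|p-p^*\|\le2\beta/\mu\}$. Choose $S$ with $e^{-S/s_0}\le1/4$ and $e^{-\mu S}\operatorname{diam}\mathcal E\le\beta/(2\mu)$. Set $N=\lceil S/\alpha\rceil$, and assume $\alpha\le\min\{s_0,1/\Gamma\}$.

*Claim.* For $\eta\in(0,d_1/4]$ there is $c_\eta>0$ such that, if $d(p_k)\ge\eta$, then $p_{k+j}\in\mathcal G$ for all $N\le j\le2N$, except with probability at most $2ne^{-c_\eta/\alpha}$.

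To prove it, shift time so that $k=0$. Fix $\zeta\in(0,\eta/2]$ with $s_0\Gamma\zeta\le d_1/4$ and $(1+\Gamma/\mu)\zeta\le\beta/(2\mu)$. Define

$$M_j=\sum_{i<j}\big(\hat t_iu_i-E[\hat t_iu_i\mid\mathcal F_i]\big)\mathbf 1\{d(p_i)\ge\eta/2\}.$$

Each contributing term has $\ell\ge c\eta$, so it is conditionally sub-Gaussian with variance proxy $C_\eta\alpha^2$. The maximal inequality gives $\max_{j\le2N}\|M_j\|\le\zeta$, except with the stated probability.

On this event, put $q_j=p_j-M_j$ and suppose inductively that $d(q_j)\ge\eta$. By (7), the unclipped next position is $q'+M_{j+1}$, where

$$q'=q_j-\alpha\nabla f(q_j)-\alpha\vartheta_j,\qquad\|\vartheta_j\|\le\beta+\Gamma\zeta.$$

Concavity of $d$ and the Hessian bounds give

$$d(q')\ge\Big(1-\frac\alpha{s_0}\Big)d(q_j)+\frac{\alpha d_1}{2s_0}\ge\eta,$$

$$\|q'-p^*\|\le(1-\alpha\mu)\|q_j-p^*\|+\alpha(\beta+\Gamma\zeta).$$

Thus no contact occurs and $q_{j+1}=q'$. Iterating these inequalities proves the claim.

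Let $c_1=c_{d_1/4}$. By repeated use of the claim, a robot in $\mathcal G$ at time $k_0$ is in $\mathcal G$ throughout $[k_0+N,k_0+m]$, except with probability at most $2nm\,e^{-c_1/\alpha}$.

Call a block of $N'=\lceil1/\alpha\rceil+N$ steps *good* if it starts with $|p|_{\mathcal D}\ge\alpha^2$. By Lemma 2(ii) with $\epsilon=c_1/4$, followed by the claim, a good block visits $\mathcal G$ with probability at least $\frac12e^{-c_1/(4\alpha)}$ for small $\alpha$.

Consider $J=\lceil e^{c_1/(2\alpha)}\rceil$ consecutive blocks ending at time $k-N$. Markov's inequality bounds the probability that fewer than half are good. Therefore

$$\begin{aligned}\limsup_k\mathbb P(p_k\notin\mathcal G)\le{}&2\limsup_k\mathbb P(|p_k|_{\mathcal D}<\alpha^2)\\&+\big(1-\tfrac12e^{-c_1/(4\alpha)}\big)^{J/2}+2n(JN'+N)e^{-c_1/\alpha}.\end{aligned}$$

All three terms vanish as $\alpha\to0$. ■

## V. Classification of Convex Polygons

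In this section $\mathcal E$ is a convex polygon, and constants may depend on $\alpha$. The key fact is that, near a blocked corner, the logarithm of the distance is a martingale for the chord walk after a bounded correction.

*Lemma 3 (Time spent at a blocked corner):* Let $0\in\mathcal D$, and let $T_r$ be the number of steps after time $k$ until $\|p\|\ge r$. For each sufficiently small $r>0$ there is $r'>0$ such that, for all $m\ge1$,

$$\mathbb P(T_r>m)\le\frac{C\log(1/\|p_k\|)}{\sqrt m}\quad\text{if }0<\|p_k\|<r,\tag{8}$$

$$\mathbb P(T_r>m)\ge\frac c{\sqrt m}\quad\text{if }0<\|p_k\|\le r'.\tag{9}$$

*Proof:* Let $y_\pm$ be unit vectors along the edges of $\mathcal C_0$. The chord of the cone through $p\ne0$ in direction $u\in\mathcal U$ has ends $r_\pm y_\pm$. Define

$$\phi_u(p)=\tfrac12\log(r_+r_-),\qquad\chi(u)=\tfrac12\log(r_+/r_-),\qquad W_k(p)=\langle\phi_u(p)\rangle_k.$$

The number $\chi(u)$ depends only on the line spanned by $u$, and it determines that line. Also $|W_k(p)-\log\|p\||\le C$ and $W_k(sy_\pm)=\log s\mp\langle\chi\rangle_k$.

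The values of $W_{k+1}$ at the two ends are consequently

$$\phi_u(p)\pm\big(\chi(u)-\langle\chi\rangle_{k+1}\big).$$

Under the chord walk, the increment of $W$ thus has mean zero. Its second moment is at least the variance of $\chi(u_k)$. This variance is bounded below because two distinct lines are available at each time.

For (2), put $X_k=-W_k(p_k)$. By Lemma 1(ii), its increments are bounded by some $A$. If $x>A$ is large and $X_k\ge x$, then

$$|E[\Delta X\mid\mathcal F_k]|\le Ce^{-X_k},\qquad E[(\Delta X)^2\mid\mathcal F_k]\ge c.$$

Enlarge $x$ if necessary. Above this level, $X^2$ has drift at least $c$, and Taylor's formula shows that $e^{-X/2}$ has drift at least $ce^{-X/2}$. Hence $X+e^{-X/2}$ is a submartingale and $X-e^{-X/2}$ is a supermartingale until the first time $T$ at which $X<x$.

Count time from $k$, and let $T^H$ be the exit time from $[x,H]$. For $X_0\in[x,H]$, optional stopping gives

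$$E[X_{T^H}]\le X_0+1,\qquad cE[T^H]\le E[X_{T^H}^2]\le(H+A)(X_0+1).$$

Taking $H=\sqrt m$, we obtain

$$\mathbb P(T>m)\le\mathbb P(X_{T^H}>H)+\mathbb P(T^H>m)\le C(X_0+1)/\sqrt m.$$

The final bound is trivial if $X_0>\sqrt m$. For small $r$ we have $T_r\le T$, which proves (8).

Given $r$, now enlarge $x$ so that $T_r\ge T$, and choose $r'$ so that $X_0\ge x+2$. Optional stopping for the submartingale shows that $X$ exceeds $H$ before $T$ with probability at least $1/(H+A)$. Take $H=x+C\sqrt m$ with $C$ large. By the maximal Azuma inequality, $X$ then stays at or above $x$ for $m$ more steps with probability at least $1/2$. This proves (9). ■

*Theorem 2 (Planar dichotomy):* Let $\mathcal E$ be a convex polygon.

(a) If $\mathcal D=\emptyset$, then (2) converges practically from every $p_0$, for every signal satisfying Assumption 3.

(b) If $\mathcal D\ne\emptyset$, then $|p_k|_{\mathcal D}\to0$ in probability for every $p_0$ and for all signals and parameters allowed by Assumption 1. If $p_0\notin\mathcal D$, the expected number of visits before time $m$ to any fixed disk in $\mathcal E$ is $\Theta(\sqrt m)$.

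*Proof:* Part (a) follows from Theorem 1. For (b), the case $p_0\in\mathcal D$ is trivial. Otherwise, let $\mathcal K=\{p\in\mathcal E:|p|_{\mathcal D}\ge r\}$, where $r$ is small enough for Lemma 3 and for $\mathcal K$ to contain the given disk. Constants may now depend on $p_0$, $r$, and the disk.

*Upper bound.* Apply Lemma 2(i) to a disk lying within distance $r'$ of a blocked corner, and then apply (9). Whenever $p_k\in\mathcal K$, there is probability at least $c/\sqrt m$ that $\mathcal K$ is not visited during $[k+N,k+m]$. The number of visits to $\mathcal K$ before time $m$ is therefore dominated by $N$ times a geometric variable of mean $C\sqrt m$.

*Lower bound.* One step from $\mathcal K$ leaves $|p|_{\mathcal D}\ge cr$. By (8), each gap between visits to $\mathcal K$, truncated at $m$, has conditional mean at most $C\sqrt m$. The same holds for the first entrance time. Markov's inequality gives at least $\lfloor c\sqrt m\rfloor$ visits before time $m$ with probability at least $1/2$.

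By Lemma 2(i), each visit is followed within a bounded number of steps by a visit to the given disk, with probability at least $c$. This proves the lower bound.

*Convergence in probability.* Fix $\mathbb B(q,8r_1)\subset\mathcal E$. From $\mathcal K$, the robot can be steered into $\mathbb B(q,r_1)$. By (5), short steps then keep it in $\mathbb B(q,2r_1)$ for any bounded time, with probability bounded below. Finish with two steps along lines at an angle of at least $\pi/4$, which are always available. By (5), the resulting law dominates a fixed multiple of the uniform law $\nu$ on $\mathbb B(q,r_1)$.

Hence, for some multiple $N_1$ of the period and some $\epsilon>0$,

$$\mathbb P(p_{k+N_1}\in\cdot\mid\mathcal F_k)\ge\epsilon\nu\quad\text{whenever }p_k\in\mathcal K.$$

For each $j<N_1$, the chain $(p_{j+iN_1})_{i\ge0}$ is time-homogeneous. Following [15], restart it from $\nu$ with probability $\epsilon$ at each visit to $\mathcal K$, and use the residual kernel otherwise. This does not change its law.

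The restarts form a renewal process with $O(\sqrt i)$ expected renewals up to time $i$. A renewal occurs at time $i+1$ with probability $\epsilon\,\mathbb P(p_{j+iN_1}\in\mathcal K)$, which tends to zero by Section II-B. Since $j$ and the small number $r$ are arbitrary, the proof is complete. ■

*Corollary 1 (Number of rotations):* Let $\theta\in(0,\pi/2]$. The least number of rotation matrices giving practical convergence in all convex polygons with angles at least $\theta$, for all signals satisfying Assumption 3, is $\lceil\pi/(2\theta)\rceil$.

*Proof:* A set of $j$ matrices supplies at most $2j$ probing lines. Their largest angular gap is at least $\pi/(2j)$, with equality for equal spacing. A corner of angle $\theta$ can be blocked exactly when $\theta$ is smaller than that gap, and a rhombus realizes such a corner. Apply Theorem 2. ■

*Remark 1:* Noise is essential in Theorem 2(b). Take $\sigma=0$, constant $R_k$, and $f=\|p-p^*\|^2$ with $p^*$ interior. In coordinates along the probing lines at a blocked corner $z$, the set $\mathcal E\setminus\{z\}$ lies in the open positive quadrant. Near $z$ the signal decreases in both coordinates, so every nonzero step increases $\|p-z\|$. •

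## VI. Capture and Repulsion in Dimension Three and Higher

In this section $n\ge3$, the set $\mathcal R$ is finite, and $R_k$ is any deterministic sequence in $\mathcal R$. We first construct a straight tube along which the chord walk drifts, and then narrow it to a cone.

*Lemma 4 (Drift in a straight tube):* There are a unit vector $\mathbf e$, a number $\gamma_0>0$, and a strictly convex $C^1$ body $K\subset\mathbf e^\perp$ with $0$ in its interior, all depending only on $\mathcal R$, with the following property.

For every sequence $R_k$ there are functions $\psi_k$ on $\mathbf e^\perp$ such that the chord walk in $K+\mathbb R\mathbf e$, located at $x+h\mathbf e$ with $x\in\partial K$ at time $k$, satisfies

$$E\big[h^++\psi_{k+1}(x^+)\big]\le h+\psi_k(x)-\gamma_0.\tag{10}$$

On bounded sets, the $\psi_k$ are bounded and Lipschitz uniformly in $k$ and in the sequence.

*Proof:* *Step 1: The axis.* For $\mathbf e$ not parallel to any $u\in\mathcal U$, write

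$$u=\|u_\perp\|\,(w+b\,\mathbf e),$$

where $u_\perp$ is the projection of $u$ on $\mathbf e^\perp$ and $w$ lies in the unit sphere $\mathbb S$ of $\mathbf e^\perp$. Both $w=w(u)$ and $b=b(u)$ are odd in $u$.

For nonparallel $u,u'$, the product $w(u)\cdot w(u')$ is real analytic in $\mathbf e$ on a sphere with four points removed. This domain is connected, and the product takes both values $\pm1$. Its level sets are therefore null. Choose $\mathbf e$ so that, for all such pairs, the angle between $w(u)$ and $w(u')$ is an irrational multiple of $\pi$. In particular, $u\mapsto w(u)$ is injective on $\mathcal U$.

*Step 2: The cross section.* Let $S_wx=x-2(w\cdot x)w$. For a polynomial $P$ on $\mathbf e^\perp$, the divided difference

$$D_wP(x)=\frac{P(x)-P(S_wx)}{2\,w\cdot x}$$

is again a polynomial, familiar from Dunkl's operators [16]. If $Y$ is a harmonic of odd degree $j$, Section II-C gives

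$$\int_{\mathbb S}D_wY=\lambda_jY(w),\qquad\lambda_j=\int_{\mathbb S}\frac{Z_j(w\cdot x)}{w\cdot x}.$$

We have $\lambda_1=1$. For even $j\ge2$, dividing (1) by $t$ and integrating gives $(j+n-3)\lambda_{j+1}=-j\lambda_{j-1}$. So every multiplier of odd index is nonzero.

Interpolate the values $b(u)$ at the points $w(u)$ by an odd polynomial, and divide each of its harmonic components by the corresponding multiplier. The result is a polynomial $P$ with

$$\int_{\mathbb S}D_{w(u)}P=b(u)\quad\text{for all }u\in\mathcal U.\tag{11}$$

Define $K=\{x\in\mathbf e^\perp:\|x\|\le2,\ \|x\|^2+\epsilon P(x)\le1\}$. For small $\epsilon>0$, this body is smooth and strictly convex, and $\|x\|=1+O(\epsilon)$ on $\partial K$.

For $x\in\partial K$, the chord through $(x,h)$ has ends $(x,h)$ and $(x+tw,h+tb)$, where

$$t=-2w\cdot x-\epsilon\int_0^1w\cdot\nabla P(x+stw)\,ds=-2w\cdot x-\epsilon D_wP(x)+O(\epsilon^2).\tag{12}$$

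This includes the tangent case $t=0$. All error terms below are uniform in $x$, $k$, and the sequence.

*Step 3: A linear correction.* At each time the available $w$ span $\mathbf e^\perp$. Since $\mathcal R$ is finite, the operators $I-\langle ww^\top\rangle_k$ on $\mathbf e^\perp$ have norms bounded by a constant less than one. Hence

$$a_k=\big(I-\langle ww^\top\rangle_k\big)a_{k+1}-\langle bw\rangle_k$$

has a uniformly bounded solution $a_k\in\mathbf e^\perp$, given by a geometrically convergent series.

Put $\tilde b_k=b+a_{k+1}\cdot w$, so that $a_{k+1}-a_k=\langle\tilde b_kw\rangle_k$. By (12),

$$\begin{aligned}E[h^++a_{k+1}\cdot x^+]-h-a_k\cdot x&=(a_{k+1}-a_k)\cdot x+\tfrac12\langle\tilde b_kt\rangle_k\\&=-\tfrac\epsilon2F_k(x)+O(\epsilon^2),\end{aligned}\tag{13}$$

where $F_k=\langle\tilde b_kD_wP\rangle_k$.

*Step 4: The sign of the drift.* By (11), the mean of $F_k$ on $\mathbb S$ is

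$$\bar F_k=\langle\tilde b_kb\rangle_k=\langle\tilde b_k^2\rangle_k-a_{k+1}\cdot(a_{k+1}-a_k).$$

Jensen's inequality gives $\|a_{k+1}-a_k\|^2\le\langle\tilde b_k^2\rangle_k$. Moreover $\tilde b_k=(\mathbf e+a_{k+1})\cdot u/\|u_\perp\|$, so (3) gives $\langle\tilde b_k^2\rangle_k\ge1/n$. Consequently

$$\bar F_k+\tfrac12\big(\|a_{k+1}\|^2-\|a_k\|^2\big)=\langle\tilde b_k^2\rangle_k-\tfrac12\|a_{k+1}-a_k\|^2\ge\frac1{2n}.\tag{14}$$

*Step 5: Removing the dependence on $x$.* Let $\mathcal P\subset L^2(\mathbb S)$ consist of the mean-zero polynomials of degree at most $\deg P$. On this finite-dimensional space, define

$$Q_kF=\tfrac12\big(F+\langle F\circ S_w\rangle_k\big).$$

This is an average of orthogonal projections. Its norm can equal one only if some nonzero $F\in\mathcal P$ is invariant under all available reflections $S_w$.

We exclude this by a standard argument (cf. [17]). By Step 1, such an $F$ is invariant under all rotations in each plane spanned by two available vectors $w,w'$. The generators $ww'^\top-w'w^\top$ span the skew-symmetric operators on $\mathbf e^\perp$. Thus $F$ is constant on $\mathbb S$, and hence zero.

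Since $\mathcal R$ is finite, the norms $\|Q_k\|$ are bounded by a constant less than one. The series

$$G_k=\sum_{j\ge k}Q_k\cdots Q_{j-1}(F_j-\bar F_j)$$

is therefore uniformly bounded in $\mathcal P$, and $Q_kG_{k+1}-G_k=\bar F_k-F_k$. Extend the $G_k$ to polynomials on $\mathbf e^\perp$ by a fixed linear map. By (12),

$$E[G_{k+1}(x^+)]-G_k(x)=\bar F_k-F_k(x)+O(\epsilon).\tag{15}$$

Finally, set $\psi_k(x)=a_k\cdot x-\frac\epsilon2G_k(x)-\frac\epsilon4\|a_k\|^2$. By (13)–(15), the drift of $h+\psi_k(x)$ is at most $-\epsilon/(4n)+O(\epsilon^2)$. A sufficiently small fixed $\epsilon$ gives (10). ■

*Lemma 5 (Attracting and repelling cones):* Let $\theta>0$ be sufficiently small, and let $K'\subset\mathbf e^\perp$ be any convex body sufficiently close to $K$ in Hausdorff distance. Then the cones

$$\mathcal C^\pm=\{s(\mathbf e+\theta x):s\ge0,\ x\in\pm K'\}$$

contain no vector of $\mathcal U$. There are $\gamma>0$, independent of the sequence $R_k$, and functions $W_k^\pm$ on $\mathcal C^\pm\setminus\{0\}$ with $|W_k^\pm(p)-\log\|p\||\le C$. Under the chord walk, $W^+$ has drift at most $-3\gamma$ and $W^-$ has drift at least $3\gamma$.

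*Proof:* The first claim holds because no $u\in\mathcal U$ is parallel to $\mathbf e$. The chord of $\mathcal C^+$ through $s(\mathbf e+\theta x)$ in direction $w+b\mathbf e$ consists of the points $s'(\mathbf e+\theta x')$ with

$$x'=x+t(w-\theta bx)\in K',\qquad s'=\frac s{1-\theta bt}.$$

In particular, $\theta^{-1}\log(s'/s)=bt+O(\theta)$.

Let $\theta\to0$, $K'\to K$, and $x\to\bar x$ with $x\in\partial K'$. The extreme values of $t$ converge to those of the chord of $K$ through $\bar x$ in direction $w$. This is immediate if that chord meets the interior of $K$. Otherwise it is a single point by strict convexity, and every limit of chords lies in it.

By compactness and the uniform Lipschitz bound in Lemma 4, the function $\log s+\theta\psi_k(x)$ has drift at most $-\theta\gamma_0/2$ at all nonzero boundary points, once $\theta$ is small and $K'$ is close to $K$. Its increments are bounded everywhere, and every step ends on the boundary. Adding a large constant at interior points therefore gives $W_k^+$, with $\gamma=\theta\gamma_0/6$.

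The map $(x,h)\mapsto(-x,-h)$ carries the chord walk in the tube over $K$ to the chord walk in the tube over $-K$. So $h-\psi_k(-x)$ has drift at least $\gamma_0$ on the boundary of the latter. The same argument gives $W_k^-$, with the constant now subtracted at interior points. ■

*Theorem 3 (Congruent environments with opposite outcomes):* Let $n\ge3$, and let $\mathcal R\subset\mathrm{SO}(n)$ be finite. There are $\gamma>0$ and congruent convex polytopes $\mathcal E^+$ and $\mathcal E^-$, each with the origin as its only blocked corner, such that the following holds for every deterministic sequence $R_k$ in $\mathcal R$.

(a) In $\mathcal E^+$, for every Lipschitz $f$, every $\sigma>0$, all $\alpha,\bar\delta_1,\bar\delta_2\in(0,1]$, and every $p_0$,

$$\|p_k\|=O(e^{-\gamma k})\quad\text{almost surely}.$$

(b) In $\mathcal E^-$, the algorithm converges practically from every $p_0\ne0$, for every signal satisfying Assumption 3.

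For $n=3$, the two polytopes differ by a half-turn about an axis through the origin.

*Proof:* Take a continuous concave function $\varphi$ on $[0,2]$ that is $C^1$ on $[0,2)$, with $\varphi(s)=s$ on $[0,1]$, $\varphi(2)=0$, and $\varphi'(2^-)=-\infty$. Fix $\theta$ as in Lemma 5 and define

$$\mathcal E^\pm=\{s\mathbf e\pm\theta\varphi(s)x:0\le s\le2,\ x\in K\}.$$

These convex bodies have a unique outer unit normal at each boundary point other than $0$.

Now replace $K$ by a nearby polytope $K'$, and $\varphi$ by a fine piecewise linear interpolation with a node at $1$. Limits of outer normals of converging convex bodies are outer normals of the limit. For close approximations, the normal test therefore holds on $\{s\ge1/2\}$, and by homogeneity it holds for all $s>0$.

The resulting polytopes satisfy Assumption 2 with $\mathcal V=\mathcal D=\{0\}$ and cones $\mathcal C^\pm$. They are exchanged by the isometry that fixes $\mathbf e$ and negates $\mathbf e^\perp$. Step 1 of Lemma 2 is void for them, so Section IV applies without periodicity.

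(a) By Lemmas 1(ii) and 5, $W_k^+(p_k)$ has bounded increments, and its drift under (2) is at most $-2\gamma$ when $0<\|p_k\|\le r:=cm_0$. For small $\lambda>0$, the process

$$\exp\big(\lambda(W_{k+j}^+(p_{k+j})+\gamma j)\big),\qquad j\ge0,$$

is then a supermartingale until the first $j$ with $\|p_{k+j}\|>re^{-\gamma j}$. At that time its value is at least $cr^\lambda$. The maximal inequality gives

$$\mathbb P\big(\|p_{k+j}\|\le re^{-\gamma j}\text{ for all }j\ge0\mid\mathcal F_k\big)\ge1-C(\|p_k\|/r)^\lambda.\tag{16}$$

The right side exceeds $1/2$ in a neighborhood of $0$. By Lemma 2(i), this neighborhood is reached from every position and time with probability bounded below. Hence the event $\{\|p_i\|=O(e^{-\gamma i})\}$ has conditional probability given $\mathcal F_k$ bounded below, uniformly in $k$. By Lévy's zero–one law, it has probability one.

(b) Put $V_k=\exp(-\lambda W_k^-(p_k))$, which is comparable to $\|p_k\|^{-\lambda}$. For a small $\lambda>0$ independent of $\alpha$, the same lemmas give $E[V_{k+1}\mid\mathcal F_k]\le(1-c)V_k$ when $\|p_k\|\le c\alpha$. Otherwise $V_{k+1}\le C\alpha^{-\lambda}$.

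Thus $\limsup_kE[V_k]\le C\alpha^{-\lambda}$, and Markov's inequality gives

$$\limsup_k\mathbb P(\|p_k\|<\alpha^2)\le C\alpha^\lambda.$$

This verifies (6), and Theorem 1 applies. ■

*Remark 2:* Decreasing gains do not remove the trap. Suppose $\alpha,\bar\delta_1,\bar\delta_2$ are replaced by deterministic sequences in $(0,1]$ whose minimum $m_k$ satisfies $\inf_km_ke^{\gamma k}>0$, as power laws do. The constants in Lemma 1(ii) do not depend on the gains, so (16) holds at time $0$ with $r=c\inf_km_ke^{\gamma k}$. The probability of exponential capture therefore tends to one as $p_0\to0$. •

*Remark 3:* The capture results concern the limit $k\to\infty$. Under Assumption 3 with small $\bar\delta$, the claim in the proof of Theorem 1 shows that a robot near the source typically stays there for a time exponential in $1/\alpha$. A robot starting very near a capturing corner is affected at once, by (9) and (16). •

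## VII. Examples

Let $\mathcal E$ be the triangle with vertices $(0,0)$, $(2,1)$, and $(2,-1)$. Take $f=\|p-p^*\|^2$ with $p^*=(1,0)$.

With $R_k=I_2$, the probing directions are the diagonals, and the origin is the only blocked corner. Theorem 2(b) gives $p_k\to0$ in probability, so

$$\lim_{k\to\infty}E\|p_k-p^*\|^2=1$$

for every $\sigma>0$ and all admissible gains. If $I_2$ alternates with the rotation by $\pi/4$, the horizontal direction becomes available, and Theorem 2(a) gives practical convergence to $p^*$.

The failure is typical of triangles. Their three angles divide the circle of line directions into three arcs, and one rotation matrix supplies only two lines. Every triangle with no side parallel to those lines therefore has a blocked corner, as observed for chess billiards in [7].

By contrast, a diagonal enters every corner of an axis-aligned square. The square outer boundaries simulated in [1] with $R_k=I_2$ have no blocked corner.

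## VIII. Conclusion

With Gaussian noise and finitely many rotations, stopping at the wall can make the shape of the environment decide where SPSA converges. In a convex polygon, one blocked corner is enough to destroy convergence, and Corollary 1 gives the exact number of rotations needed to prevent this. In dimension three and higher, a blocked corner can attract at an exponential rate or can repel, depending on the orientation of its cross section. We have not determined the sign of the drift for an arbitrary blocked cone, nor treated environments with obstacles.
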